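# WHEN TANH, SiLU, AND GELU NETWORKS CAN HIDE CIRCUIT ERRORS FROM EXACT LOW-ORDER PATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single ReLU neuron can vanish on every activation patch of order at most $r$ and respond at order $r+1$. We determine exactly how many tanh, logistic, SiLU, or GELU neurons this takes, for every order and every depth. The setting is exact evidence from continuous patches of one layer, followed by a feedforward network with $D$ hidden layers, arbitrary weights, and skip connections. The answer is the minimum cost of a rooted tree with $r+1$ leaves and height at most $D$, where a vertex with $q\ge2$ children costs $2^{q-1}$ or $3\cdot2^{q-2}$ according to parity. For fixed $D$, it is $\Theta\big(r^{(D-1)/(2D)}2^{r^{1/D}}\big)$. This number is a sharp threshold for additive component models. With fewer neurons, every circuit that is faithful at order $r$ is faithful at all orders. At the threshold, a model with $n$ components can have the extremal number $\binom{n-1}{k}$ of minimum faithful circuits of size $k$, all of which fail at order $r+1$. In particular, order $\lfloor1+\log_2N\rfloor^D$ certifies exact faithfulness for $N$ neurons, which is asymptotically optimal at each fixed depth. The threshold does not extend to binary patches or to all analytic activations.

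## 1 INTRODUCTION

A proposed circuit is usually validated by patching a few activations and checking that the circuit responds as the full model does. Such a check says nothing directly about larger interventions. It extends to them only if the model cannot contain an interaction that all small patches miss.

Anonymous (2027) studies this gap for a layer of $m$ patching sites. A patch is a vector $z\in[0,1]^m$ of interpolation coefficients, its order is its number of nonzero coordinates, and $\mathcal Z_r$ is the set of patches of order at most $r$. That paper proves that an additive model with $n$ components has at most $\binom{n-1}{k}$ minimum faithful circuits of size $k$, for $1\le k<n$. It attains the bound on $\mathcal Z_r$ with a model in which every one of these circuits fails on $\mathcal Z_{r+1}$. The failure comes from units of the form

$$\mathrm{ReLU}(z_1+\dots+z_{r+1}-r),$$

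which hide an interaction of any order at the cost of one neuron. These units rely on the flat part of ReLU. The activations tanh, SiLU, and GELU have no flat part.

We ask up to which order the same transition can occur for these activations.

Let $\nu_\sigma(r,D)$ be the least number of $\sigma$-neurons, arranged in at most $D$ hidden layers with skip connections, that can produce a nonzero response vanishing on $\mathcal Z_r$. For $1\le r<m$ and $D\ge1$, our main result is

$$\nu_\sigma(r,D)=\min_T\sum_{v}c_\sigma(q_v).$$

Here $T$ ranges over rooted trees with $r+1$ leaves and height at most $D$, and $q_v$ is the number of children of the internal vertex $v$. The costs are $c_\sigma(1)=0$ and, for $q\ge2$, the following.

| activation | $q$ even | $q$ odd |
|---|---|---|
| tanh, logistic | $3\cdot2^{q-2}$ | $2^{q-1}$ |
| SiLU, GELU | $2^{q-1}$ | $3\cdot2^{q-2}$ |

The upper bound is a tree of finite-difference gates. The main work is the lower bound, which shows that biases, special weights, and reuse of intermediate features cannot save a single neuron. For example, hiding from order 15 takes 32,768 GELU neurons at depth one, 40 at depth two, and 30 at depth four.

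The formula gives an all-or-nothing threshold for exact faithfulness in additive models. Below $\nu_\sigma(r,D)$ neurons, no circuit that passes at order $r$ fails at a higher order. With $\nu_\sigma(r,D)$ neurons, the full extremal transition occurs for every $1\le k<n$. At fixed depth and with enough sites, $N$ neurons therefore support the transition up to order $(1+o(1))(\log_2N)^D$ and no further. For one hidden layer of 3,072 GELU neurons, order 12 always suffices and order 11 does not.

Fractional patches are essential to this conclusion: $r$ neurons in one layer can hide from all binary patches of order at most $r$.

## 2 Related work

The closest work is Anonymous (2027), from which we take the patching domain, the definition of faithfulness, and the cancellation pattern in Theorem 6. Hadad et al. (2026) certify individual circuits on continuous domains, and Vaidyanathan et al. (2026) decompose joint patching effects into interactions. Kadu et al. (2026) bound the dimension of the space of polynomial hypotheses that single-site sweeps cannot see. Our question concerns the size of a network whose response is invisible at a given order, in the worst case over all weights.

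Lin et al. (2017) approximate a product of $q$ inputs with $2^q$ smooth neurons by polarization. Rolnick & Tegmark (2018) compose these gates in trees and optimize the fan-ins. Our construction is theirs, with the gates adapted to the parity of the activation. They prove lower bounds for one hidden layer by showing that the divisors of a monomial give independent vectors, and they conjecture a bound of $2^{\Theta(q^{1/D})}$ at depth $D$. Their problem is to approximate one given function, whereas ours is to vanish exactly on $\mathcal Z_r$ with any nonzero function. Our theorem does not decide their conjecture. We know of no earlier lower bound for exact vanishing at depth two or more.

The lower bound uses the principle that standard monomials are closed under division, which is familiar from shattering (Anstee et al., 2002) and identity testing (Forbes et al., 2018). At depth one it is close to the support bound for null designs of Frankl & Pach (1983). We apply the principle to all layers at once. To do so, we use tree-indexed coordinates resembling the elementary weights of Butcher (1972), ordered by the prime code of Matula (1968).

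We also need distinct neurons to be linearly independent. For tanh this belongs to the identifiability theory of Sussmann (1992), Fefferman (1994), and Vlačić & Bölcskei (2021). We use the property as a tool and claim no novelty for it. Appendix A gives a proof covering all our activations.

## 3 Smooth patched networks

We first specify the networks and then record the independence property.

Site $i$ carries the activation $(1-z_i)u_i^0+z_iu_i^1$, which may be a vector. All sites lie in one layer, so the next layer receives affine functions of $z$. We write $\mathcal Z_r=\{z\in[0,1]^m:\|z\|_0\le r\}$.

**Definition 1.** *A $\sigma$-network of size $N$ and depth $D$ has neurons $\sigma(G_1),\dots,\sigma(G_N)$ arranged in at most $D$ layers. Each $G_j$ is an affine combination of $z_1,\dots,z_m$ and the neurons in all earlier layers. A response is an affine combination of $z_1,\dots,z_m$ and all the neurons.*

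Plain and residual multilayer perceptrons are special cases, so our lower bounds apply to both.

**Definition 2.** *For $1\le r<m$ and $D\ge1$, let $\nu_\sigma(r,D)$ be the least size of a depth-$D$ $\sigma$-network with a response that vanishes on $\mathcal Z_r$ but not on all of $[0,1]^m$.*

Except in Proposition 9, $\sigma$ is one of the following activations. Each has the form $\sigma(t)=A(t)+a\rho(bt)$, with $A$ affine, $ab\ne0$, and $\rho(-t)=(-1)^\epsilon\rho(t)$.

| $\sigma$ | $\rho(t)$ | $\epsilon$ |
|---|---|---|
| tanh, logistic | $\tanh t$ | 1 |
| SiLU | $t\tanh t$ | 0 |
| GELU, tanh form | $t\tanh\big(\sqrt{2/\pi}\,(t+0.044715t^3)\big)$ | 0 |
| GELU, exact form | $t\int_0^te^{-s^2}ds$ | 0 |

Skip connections absorb $A$. Thus $\sigma$-networks and $\rho$-networks have the same responses at every size and depth, and our proofs use $\rho$.

Let $\mathcal N_0$ be the space of affine functions on $\mathbb R^m$, and let

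$$\mathcal N_{\ell+1}=\mathcal N_0+\operatorname{span}\{\rho(G):G\in\mathcal N_\ell\},\qquad \mathcal N=\bigcup_\ell\mathcal N_\ell .$$

These spaces are nested and consist of real-analytic functions. Every depth-$D$ response lies in $\mathcal N_D$.

**Lemma 3.** *Let $G_1,\dots,G_s\in\mathcal N$ be nonconstant, with $G_i\ne\pm G_j$ for $i\ne j$. Then $\rho(G_1),\dots,\rho(G_s)$ are linearly independent modulo affine functions.*

*Proof sketch.* Restrict to a line and induct on depth. A nontrivial combination of the deepest neurons is transcendental over a field containing the shallower ones. This follows from Ax's theorem for the activations built from tanh, and from Ostrowski's theorem for exact GELU. □

## 4 The exact cost of a hidden interaction

Let $c_\sigma(1)=0$ and, for $q\ge2$, let

$$c_\sigma(q)=\begin{cases}2^{q-1},&q\equiv\epsilon\pmod2,\\ 3\cdot2^{q-2},&q\not\equiv\epsilon\pmod2.\end{cases}$$

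The cost of a rooted tree is the sum of $c_\sigma(q_v)$ over its internal vertices. Height is counted in edges.

**Theorem 4.** *For $1\le r<m$ and $D\ge1$, the number $\nu_\sigma(r,D)$ equals the minimum cost of a rooted tree with $r+1$ leaves and height at most $D$. It is attained by a response $h$ that depends only on $z_1,\dots,z_{r+1}$ and satisfies*

$$h=0\text{ on }\mathcal Z_r,\qquad |h|\le1\text{ on }[0,1]^m,\qquad h(\mathbf 1_{[r+1]})=1.$$

*Proof sketch.* A mixed finite difference of $\rho$ in $q$ arguments vanishes whenever one argument does. By symmetry it needs only $c_\sigma(q)$ neurons. Composing these gates along a tree gives the upper bound.

For the lower bound, Lemma 3 lets us define linear coordinates on $\mathcal N$, indexed by nested products of site labels. A coordinate depends only on the sites that it names. Take the first nonzero coordinate of a hidden response, in an order compatible with substitution. Its index has height at most $D$ and names at least $r+1$ sites.

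Each product occurring in this index has many subproducts. Evaluating a subproduct on the $N$ preactivations gives a vector in $\mathbb R^N$. The vectors from subproducts of odd degree that name a site are independent, since a dependence would produce an earlier nonzero coordinate. Counting them along a spanning tree gives the stated cost. □

**Corollary 5.** *For $1\le r<m$, the following statements hold.*

*(i) $\nu_\sigma(r,1)=c_\sigma(r+1)$, which is $2^r$ or $3\cdot2^{r-1}$.*

*(ii) For each fixed $D$, as $r\to\infty$,*
$$\nu_\sigma(r,D)=\Theta\Big(r^{\frac{D-1}{2D}}\,2^{r^{1/D}}\Big).$$

*(iii) If $D\ge\log_2(r+1)$, then $\nu_\sigma(r,D)=2r$, except that it is $2r+1$ when $\epsilon=1$ and $r$ is odd.*

*Proof sketch.* There is only one tree of height one. At fixed height, convexity shows that the costs of the levels should be balanced. At logarithmic height, binary or ternary trees are optimal. □

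## 5 Circuit faithfulness

An additive $\sigma$-model has components $f_1,\dots,f_n$ that are responses of one $\sigma$-network. Its size and depth are those of the network. For a circuit $C\subseteq[n]$, let $F_C=\sum_{j\in C}f_j$. The order-$r$ error of $C$ is $\|F_C-F_{[n]}\|_{\infty,\mathcal Z_r}$, and $C$ is $r$-faithful if this error is zero. We write $\mathsf{MinFaith}_r$ for the family of $r$-faithful circuits of least cardinality.

**Theorem 6.** *Let $1\le r<m$, $D\ge1$, and $\nu=\nu_\sigma(r,D)$.*

*(i) In an additive $\sigma$-model of depth $D$ and size less than $\nu$, every $r$-faithful circuit is $m$-faithful. In particular, $\mathsf{MinFaith}_r=\mathsf{MinFaith}_m$.*

*(ii) For every $1\le k<n$, there is an additive $\sigma$-model of depth $D$ and size $\nu$ in which $\mathsf{MinFaith}_r$ consists of $\binom{n-1}{k}$ circuits of size $k$. Any two of them disagree on a binary patch of order $r+1$, and every proper subset of $[n]$ has order-$(r+1)$ error at least one.*

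*Proof sketch.* For (i), $F_C-F_{[n]}$ is a response of the network. For (ii), take $h$ from Theorem 4, and let $f_j=1+2^{j-1}h$ for $j<n$ and $f_n=k-\sum_{j<n}f_j$. □

The count in (ii) is the largest possible by Theorem 11 of Anonymous (2027). Part (i) does not assert uniqueness. A small model can have many minimum circuits, but no patch of any order distinguishes their responses.

A similar guarantee holds without additivity. Call a masking scheme *parametric* if each mask acts by changing the weights and biases of a fixed layered network and its readout. Examples are deleting neurons or edges and replacing their values by constants. A mask is $r$-faithful if its response equals the unmasked response on $\mathcal Z_r$.

**Corollary 7.** *Consider a $\sigma$-network of size $N\ge1$ and depth $D$. Every $r$-faithful mask is $m$-faithful if*

$$r\ge\lfloor1+\log_2N\rfloor^D\ \text{ for additive masking},\qquad r\ge\lfloor2+\log_2N\rfloor^D\ \text{ for parametric masking}.$$

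*For fixed $D$ and unrestricted $m$, both orders are optimal up to a factor $1+o(1)$ as $N\to\infty$.*

*Proof sketch.* In a tree of cost at most $N$, no vertex has more than $1+\log_2N$ children. Under parametric masking, the error is a response of a network of size $2N$. □

## 6 Binary patches, other activations, and tolerance

The next three results show what the assumptions of Theorem 4 contribute.

**Proposition 8.** *For $1\le r<m$, a $\sigma$-network of size $r$ and depth one has a response that is zero on all binary patches of order at most $r$ and one on all binary patches of order $r+1$.*

*Proof sketch.* Interpolate a function of $\sum_iz_i$ at the points $0,\dots,r+1$. □

At depth one, certifying faithfulness can therefore require binary patches of order greater than $N$. Continuous patches of order $\lfloor1+\log_2N\rfloor$ always suffice.

**Proposition 9.** *For the increasing analytic activation $\sigma(t)=\log(1+e^t)+\sinh t$, we have $\nu_\sigma(r,2)\le(r+2)(2r+6)$.*

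*Proof sketch.* This activation simulates both softplus and the exponential. Polynomial interpolation then produces $\prod_{i\le r+1}(1-e^{z_i})$. □

**Proposition 10.** *Fix $1\le r<m$, a depth-$D$ architecture of size less than $\nu_\sigma(r,D)$, and a bound on all weights and biases, including those of the readout. There are $K,\kappa>0$ such that every resulting response satisfies*

$$\|F\|_{\infty,\mathcal Z_m}\le K\,\|F\|_{\infty,\mathcal Z_r}^{\kappa}.$$

*No such inequality holds without a parameter bound, even for one neuron.*

*Proof sketch.* As functions of the parameters, the two norms have the same zero set, so the Łojasiewicz inequality applies. Without a bound, one steep neuron imitates a hard threshold. □

## 7 Discussion and Conclusion

The extremal patching transition extends from ReLU to tanh, logistic, SiLU, and GELU networks, but its cost now depends on the order. Theorem 4 gives that cost exactly. It is exponential in the order at depth one, stretched-exponential at each larger fixed depth, and linear at logarithmic depth. Exact continuous patching of low order thus certifies faithfulness when few nonlinear layers separate the patched sites from the readout.

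These results concern one patched layer and pointwise activations. They do not cover attention, normalization, or multiplicative gates. The constants in Proposition 10 are not explicit, so it gives no numerical tolerance for an experiment. Extending the threshold to those operations and making the stability constants effective remain open.

## APPENDIX: PROOFS

## A PROOFS FOR SECTION 3

We use four published results. All fields below contain $\mathbb C$ and lie in the fraction field of the complex-valued analytic functions of a real variable $t$. The derivation is $'=d/dt$, and its constants are $\mathbb C$.

- **Ax (1971).** If $d\ge1$ and the analytic functions $u_1,\dots,u_d$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.
- **Sussmann (1992).** If $\varphi_1,\dots,\varphi_s$ are nonconstant real affine functions that are distinct up to sign, then $1,\tanh\varphi_1,\dots,\tanh\varphi_s$ are linearly independent.
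- **Ostrowski (1946).** If $w_1,\dots,w_s$ have derivatives in a differential field $L$ and are algebraically dependent over $L$, then a nontrivial $\mathbb C$-linear combination of them lies in $L$.
- **Picard–Vessiot theory** (van der Put & Singer, 2003, Chapter 1). Let $K$ be a differential field and $L=K(E_1,\dots,E_s)$, with $E_j'/E_j\in K$. The fixed field of the group of differential $K$-automorphisms of $L$ is $K$.

### A.1 PROOF OF LEMMA 3

*Proof.* By analyticity, some $v\in\mathbb R^m$ satisfies $G_j(v)\ne G_j(0)$ for all $j$ and $G_i(v)\ne\pm G_j(v)$ for all $i\ne j$. Restricting to the line $z=tv$, we may assume $m=1$.

The *level* of a nonconstant $G\in\mathcal N$ is the least $\ell$ with $G\in\mathcal N_\ell$. If the level is $\ell\ge1$, then

$$G=B+\sum_ja_j\rho(H_j),\tag{1}$$

where $B\in\mathcal N_{\ell-1}$, the sum is nonempty, every $a_j$ is nonzero, and the $H_j$ have level $\ell-1$ and are distinct up to sign.

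In any linear relation, we can isolate the terms of greatest level. It therefore suffices to show that

$$W=\sum_{j=1}^sa_j\rho(G_j)\notin\mathcal N_\ell\tag{2}$$

whenever the $G_j$ have level $\ell$, are distinct up to sign, and the $a_j$ are not all zero.

**Activations built from tanh.** Here $\rho(t)=t^{1-\epsilon}\tanh p(t)$ for an odd, strictly increasing polynomial $p$. Let $U_0=\mathbb R$. For $\ell\ge1$, let $U_\ell$ be the $\mathbb Q$-span of $\mathbb R$ and $\{2p(G):G\in\mathcal N_{\ell-1}\}$. Put

$$U=\bigcup_\ell U_\ell,\qquad K_{-1}=\mathbb C,\qquad K_\ell=\mathbb C(t,\,e^u:u\in U_\ell).$$

Induction gives $\mathcal N_\ell\subseteq K_\ell$ and $U_\ell\subseteq K_{\ell-1}$.

Suppose that $u_1,\dots,u_d\in U$ are $\mathbb Q$-independent modulo $\mathbb R$. We claim that $t,e^{u_1},\dots,e^{u_d}$ are algebraically independent. For $\ell\ge1$, each element of $U_\ell$ is a rational function of $t$ and finitely many $e^u$ with $u\in U_{\ell-1}$. Adjoin these exponents to the list and repeat; the process ends after finitely many steps. Extend $u_1,\dots,u_d$ to a basis $u_1,\dots,u_{d'}$ of the resulting $\mathbb Q$-span modulo $\mathbb R$. Every $u_i$ is then algebraic over $\mathbb C(t,e^{u_1},\dots,e^{u_{d'}})$. By Ax's theorem this field has transcendence degree at least $d'+1$, which proves the claim.

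Consequently, elements of $U$ that are $\mathbb Q$-independent modulo $U_\ell$ have exponentials that are algebraically independent over $K_\ell$.

We now prove by induction on $\ell$ that $W$ is transcendental over $K_\ell$, which implies (2). Each $G_j$ is transcendental over $K_{\ell-1}$. This is clear for $\ell=0$, and for $\ell\ge1$ it follows from (1) and the induction hypothesis. Hence $2p(G_j)\notin U_\ell$.

The classes of the $2p(G_j)$ generate a free abelian subgroup of $U/U_\ell$. Let $u_1,\dots,u_d$ represent a basis of it, and put $X_i=e^{u_i}$. Then

$$e^{2p(G_j)}=\beta_jX^{\alpha_j},\qquad \beta_j\in K_\ell,\quad\alpha_j\in\mathbb Z^d\setminus\{0\}.$$

Thus $W$ lies in the purely transcendental extension $K_\ell(X)$. If $W$ is algebraic over $K_\ell$, it belongs to $K_\ell$.

Suppose that it does. Choose $\lambda\in\mathbb R^d$ with $\lambda\cdot\alpha_j\ne0$ for all $j$. For real $\xi$, the $K_\ell$-automorphism $X_i\mapsto e^{2\lambda_i\xi}X_i$ fixes $W$ and every $G_j$. Therefore

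$$\sum_ja_jG_j(t)^{1-\epsilon}\tanh\big(p(G_j(t))+(\lambda\cdot\alpha_j)\xi\big)=W(t)\qquad(t,\xi\in\mathbb R).$$

Fix $t$ at which the numbers $G_j(t)$ are nonzero and distinct up to sign. The numbers $p(G_j(t))$ are then also distinct up to sign. Sussmann's lemma in the variable $\xi$ gives $a_j=0$ for all $j$, a contradiction.

**Exact GELU.** Choose one representative from each pair $\pm G$ of nonconstant elements of $\mathcal N$, and put

$$E_G=e^{-G^2},\qquad\Psi_G=\int_0^Ge^{-s^2}ds.$$

Thus $\rho(G)=G\Psi_G$ and $\Psi_G'=G'E_G$. Define differential fields by

$$K_0=\mathbb C(t),\qquad L_\ell=K_\ell(E_G:G\text{ of level }\ell),\qquad K_{\ell+1}=L_\ell(\Psi_G:G\text{ of level }\ell).$$

Let $R_\ell=\mathbb C[t,\Psi_H:H\text{ of level}<\ell]$, so that $\mathcal N_\ell\subseteq R_\ell\subseteq K_\ell$. We prove by induction that the $\Psi_G$ of level $\ell$ are algebraically independent over $L_\ell$, which implies (2).

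By the induction hypothesis, $R_\ell$ is a polynomial ring in its listed generators. We first prove two facts about functions $G$ and $\widetilde G\ne\pm G$ of level $\ell$.

(a) Neither $E_G$ nor $E_G/E_{\widetilde G}$ belongs to $K_\ell$.

(b) No $u\in K_\ell$ satisfies $u'=(1+2Gu)G'$.

Over a field of characteristic zero, the equation

$$du/dX=1+2Xu\tag{3}$$

has no rational solution. A finite pole would have higher order on the left, a nonzero polynomial would have higher degree on the right, and zero is not a solution.

For $\ell=0$, this proves (b). Statement (a) also holds, because $G^2$ and $\widetilde G^2-G^2$ are nonconstant polynomials.

Let $\ell\ge1$. Choose $H$ occurring in (1), and put $x=\Psi_H$. By induction, $K_\ell=\Bbbk(x)$ with $x$ transcendental over $\Bbbk$, where $\Bbbk$ is generated by $L_{\ell-1}$ and the other integrals of level $\ell-1$. The field $\Bbbk$ is differential and contains $x'$. Hence $\delta=\partial/\partial x$ commutes with $d/dt$. Every element of $\mathcal N_\ell$ has degree at most one in $x$, and its coefficient of $x$ is a real multiple of $H$. For $G$, this coefficient is nonzero.

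To prove (a), allow also $\widetilde G=0$, and let $g=(\widetilde G-G)(\widetilde G+G)$. Suppose that $w=e^g\in K_\ell$. Then $(\delta w/w)'=\delta(w'/w)=(\delta g)'$, so $\delta w/w-\delta g\in\mathbb C$. As a rational function of $x$, the quotient $\delta w/w$ vanishes at infinity, while $\delta g$ is a polynomial. Hence $\delta g\in\mathbb C$.

However, both factors of $g$ are nonzero, and at least one involves $x$. So $g$ has positive degree in $x$, and its leading coefficient is a nonzero multiple of $H$ in the polynomial ring $R_\ell$. That coefficient is nonconstant, which contradicts $\delta g\in\mathbb C$.

To prove (b), suppose that $u$ is a solution and put $\psi=\delta u-(1+2Gu)\delta G$. Then

$$\psi'=2(u\,\delta G+G\,\delta u)G'-2(G'u+Gu')\delta G=2GG'\psi.$$

So $\psi\in K_\ell$ is a constant multiple of $1/E_G$, and (a) gives $\psi=0$. Since $K_\ell=\Bbbk(G)$ and $\delta G\ne0$, this makes $u$ a rational solution of (3) with $X=G$. This is impossible.

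Now suppose that the $\Psi_G$ of level $\ell$ are algebraically dependent over $L_\ell$. Ostrowski's theorem gives

$$w=\sum_{j=1}^sb_j\Psi_{G_j}\in L_\ell,\qquad b_j\in\mathbb C,\quad b_1=1.$$

After adding terms with $b_j=0$, we may assume that $w\in L=K_\ell(E_{G_1},\dots,E_{G_s})$. Each differential $K_\ell$-automorphism $\gamma$ of $L$ multiplies $E_{G_j}$ by a constant $\chi_j(\gamma)$. The group of these automorphisms is therefore abelian. Its fixed field is $K_\ell$, so (a) shows that the characters $\chi_j$ are nontrivial and distinct.

We have $(\gamma w)'=\sum_jb_j\chi_j(\gamma)G_j'E_{G_j}$. By linear independence of characters, some $\mathbb C$-linear combination $w_1$ of the elements $\gamma w$ satisfies $w_1'=G_1'E_{G_1}$. Hence $\gamma w_1=\chi_1(\gamma)w_1+\zeta(\gamma)$ with $\zeta(\gamma)\in\mathbb C$.

Choose $\gamma_0$ with $\chi_1(\gamma_0)\ne1$, and add a constant to $w_1$ so that $\zeta(\gamma_0)=0$. The identity $\gamma\gamma_0w_1=\gamma_0\gamma w_1$ then gives $\zeta(\gamma)=0$ for every $\gamma$. Thus $u=w_1/E_{G_1}$ is fixed by the group and lies in $K_\ell$. It satisfies $u'=(1+2G_1u)G_1'$, contradicting (b). □

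## B PROOFS FOR SECTION 4

We construct the coordinates, prove both bounds in Theorem 4, and then optimize over trees. Write $c=c_\sigma$. This function is nondecreasing, so pruning shows that the minimum cost is unchanged if we allow trees with at least $r+1$ leaves.

### B.1 TREE-INDEXED COORDINATES

We define *terms* and *monomials* together.

- The *atoms* $0,1,\dots,m$ are terms of height zero.
- A monomial is a finite multiset of terms with at least one member different from the atom $0$. Its degree $|M|$ counts multiplicity.
- If $M$ is a monomial with $|M|\equiv\epsilon\pmod2$, then $\langle M\rangle$ is a *compound* term. Its height is one more than the greatest height of a member of $M$.

The subterms of a term are the term itself and, if it is $\langle M\rangle$, all subterms of members of $M$. Its *sites* are the nonzero atoms among its subterms.

For every term $\theta$ we define a linear functional $y_\theta$ on $\mathcal N$, and we write $y^M(G)=\prod_{\theta\in M}y_\theta(G)$. Let $y_0(F)=F(0)$. For $i\in[m]$, affine $A$, and nonconstant $G\in\mathcal N$, let

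$$y_i(A)=\frac{\partial A}{\partial z_i},\qquad y_i(\rho(G))=0,\qquad y_{\langle M\rangle}(A)=0,\qquad y_{\langle M\rangle}(\rho(G))=y^M(G).\tag{4}$$

By Lemma 3, a basis of $\mathcal N_0$ together with one function $\rho(G)$ for each nonconstant pair $\pm G$ is a basis of $\mathcal N$. Also, $y^M(-G)=(-1)^\epsilon y^M(G)$ whenever $\langle M\rangle$ is a term. The functionals are therefore well defined, by induction on height.

Every $y_\theta$ with $\theta\ne0$ vanishes on constants, and every monomial contains such a $\theta$. Hence (4) also holds when $G$ is constant.

**Lemma 11.** *Let $\theta$ be a term and $F\in\mathcal N$.*

*(i) If $F\in\mathcal N_\ell$ and $\theta$ has height greater than $\ell$, then $y_\theta(F)=0$.*

*(ii) If $F$ vanishes on $\mathcal Z_r$ and $\theta$ has at most $r$ sites, then $y_\theta(F)=0$.*

*(iii) If $F\ne0$, then some coordinate of $F$ is nonzero.*

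*Proof.* Part (i) follows from (4) by induction on $\ell$. A compound coordinate vanishes on affine functions. If $\langle M\rangle$ has height greater than $\ell\ge1$, then some member of $M$ has height greater than $\ell-1$, so $y^M$ vanishes on $\mathcal N_{\ell-1}$.

For (ii), let $S$ be the set of sites of $\theta$. Let $F^S$ be obtained from $F$ by setting $z_i=0$ for $i\notin S$. This operation is linear, and $\rho(G)^S=\rho(G^S)$. By (4) and induction on height, every coordinate whose sites lie in $S$ takes the same value on any function and its restriction. Since $|S|\le r$, the function $F^S$ vanishes on $[0,1]^m$, and hence everywhere by analyticity. Thus $y_\theta(F)=y_\theta(F^S)=0$.

For (iii), we induct on $\ell$ with $F\in\mathcal N_\ell$. If $F$ is affine, an atom suffices. Otherwise write $F=A+\sum_{j=1}^sa_j\rho(G_j)$, where $a_1\ne0$ and the $G_j\in\mathcal N_{\ell-1}$ are nonconstant and distinct up to sign.

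For each $H\in\{\pm G_1,\dots,\pm G_s\}\setminus\{G_1\}$, the induction hypothesis gives a term $\theta_H$ with $y_{\theta_H}(G_1-H)\ne0$. Applied to $G_1-G_1(0)$, it also gives a term $\eta\ne0$ with $y_\eta(G_1)\ne0$. Put

$$P(G)=y_\eta(G)\prod_H\big(y_{\theta_H}(G)-y_{\theta_H}(H)\big),\qquad Q(G)=P(G)+(-1)^\epsilon P(-G).$$

Expanding gives $Q=\sum_M\lambda_My^M$, where each $M$ contains $\eta$ and has $|M|\equiv\epsilon\pmod 2$. Therefore

$$\sum_M\lambda_M\,y_{\langle M\rangle}(F)=\sum_ja_jQ(G_j)=a_1P(G_1)\ne0.\qquad\square$$

### B.2 PROOF OF THEOREM 4

*Proof.* **Construction.** For $q\ge2$, we define a gate $\Gamma_q$. If $q\equiv\epsilon\pmod2$, let

$$\Gamma_q(g_1,\dots,g_q)=\sum_{s\in\{\pm1\}^q}s_1\cdots s_q\,\rho\Big(\sum_is_ig_i\Big).$$

Otherwise, with $\omega(\pm1)=1$ and $\omega(0)=-2$, let

$$\Gamma_q(g_1,\dots,g_q)=\sum_{s\in\{-1,0,1\}\times\{\pm1\}^{q-1}}\omega(s_1)s_2\cdots s_q\,\rho\Big(\sum_is_ig_i\Big).$$

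In both cases the summands for $s$ and $-s$ are equal, so the gate uses $c(q)$ neurons. The weights in each coordinate sum to zero, so the gate vanishes at every point where some $g_i$ vanishes.

Suppose that the $g_i\in\mathcal N$ are nonconstant and depend on disjoint sets of sites. Then the functions $\sum_is_ig_i$ are nonconstant and distinct, and Lemma 3 shows that the output is nonconstant.

Take a tree with $r+1$ leaves and height at most $D$. Put $z_1,\dots,z_{r+1}$ at its leaves, the identity at vertices with one child, and $\Gamma_q$ at vertices with $q\ge2$ children. The resulting network has depth at most $D$, and its size is the cost of the tree. Its output $g$ is nonconstant and vanishes whenever one of $z_1,\dots,z_{r+1}$ is zero.

Let $a$ maximize $|g|$ on $[0,1]^{r+1}$. Analyticity gives $g(a)\ne0$, and

$$h(z)=g(a_1z_1,\dots,a_{r+1}z_{r+1})/g(a)$$

has the required properties.

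**An order compatible with substitution.** Let $p_0<p_1<\cdots$ be the primes. Assign codes to atoms, monomials, and compound terms by

$$\#i=p_i,\qquad\#M=\prod_{\theta\in M}\#\theta,\qquad\#\langle M\rangle=p_{m+\#M}.$$

By unique factorization and induction, distinct terms have distinct codes, and so do distinct monomials.

**The first nonzero coordinate.** Fix a depth-$D$ network with neurons $\rho(G_1),\dots,\rho(G_N)$, and let $V$ be its space of responses. This space is spanned by the affine functions and the neurons, and it contains every $G_j$.

Suppose that a nonzero $F\in V$ vanishes on $\mathcal Z_r$. Let $\theta^*$ be the term of least code with $y_{\theta^*}(F)\ne0$. By Lemma 11, this term exists, has height at most $D$, and has at least $r+1$ sites.

For a monomial $M$, let

$$\boldsymbol v_M=\big(y^M(G_1),\dots,y^M(G_N)\big)\in\mathbb R^N.$$

Call $M$ *standard* if $\boldsymbol v_M$ is outside the span of the vectors $\boldsymbol v_{M'}$ with $\#M'<\#M$ and $|M'|\equiv|M|\pmod2$. The vectors of the standard monomials of odd degree are linearly independent. Hence

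$$\text{there are at most $N$ standard monomials of odd degree.}\tag{5}$$

**Submonomials are standard.** We claim that if $\langle M\rangle$ is a subterm of $\theta^*$, then every monomial $B\subseteq M$ is standard.

Call a compound term *reducible* if, on $V$, its functional is a linear combination of the functionals of compound terms with smaller codes. By its choice, $\theta^*$ is not reducible.

Suppose that $\langle M\rangle$ is a term and that a monomial $B\subseteq M$ is not standard. Write $\boldsymbol v_B=\sum_{B'}\lambda_{B'}\boldsymbol v_{B'}$, where each $B'$ has smaller code than $B$ and the same parity. Let $M_{B'}$ be obtained from $M$ by replacing $B$ with $B'$. It is a monomial with smaller code than $M$ and the same parity. Multiplying coordinatewise by the remaining factors of $M$ gives $\boldsymbol v_M=\sum_{B'}\lambda_{B'}\boldsymbol v_{M_{B'}}$. By (4),

$$y_{\langle M\rangle}=\sum_{B'}\lambda_{B'}\,y_{\langle M_{B'}\rangle}\quad\text{on }V.$$

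Thus $\langle M\rangle$ is reducible.

Next, if a compound term $\theta$ is reducible, then the monomial $\{\theta\}$ is not standard, because every $G_j$ lies in $V$. By the preceding paragraph, every term $\langle M\rangle$ with $\theta\in M$ is then reducible. Reducibility therefore passes from any subterm up to $\theta^*$. This proves the claim.

**Extracting a tree.** Take as vertices the distinct subterms of $\theta^*$ other than the atom $0$. For each vertex $\theta\ne\theta^*$, choose one subterm $\langle M\rangle$ of $\theta^*$ with $\theta\in M$, and call it the parent of $\theta$. A parent has greater height than its child. We obtain a tree $T$ rooted at $\theta^*$, of height at most $D$. Every site of $\theta^*$ is a leaf, so $T$ has at least $r+1$ leaves.

Let $v=\langle M\rangle$ have $q\ge2$ children $\theta_1,\dots,\theta_q$ in $T$. They are distinct nonzero members of $M$. We assign to $v$ at least $c(q)$ submonomials of $M$ of odd degree.

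If $q\equiv\epsilon\pmod2$, assign the $2^{q-1}$ odd subsets of $\{\theta_1,\dots,\theta_q\}$.

Otherwise $|M|>q$, because $|M|\equiv\epsilon\pmod2$. Choose a member $\eta$ that remains after one copy of each child has been removed from $M$. There are two cases.

- If $\eta$ is a child, say $\eta=\theta_1$, assign the odd submultisets of $\{\theta_1,\theta_1,\theta_2,\dots,\theta_q\}$. There are $3\cdot2^{q-1}$ submultisets in all. Adding or removing $\theta_2$ shows that half of them are odd, giving $3\cdot2^{q-2}$.
- If $\eta$ is not a child, assign the odd subsets of $\{\eta,\theta_1,\dots,\theta_q\}$ other than $\{\eta\}$. There are $2^q-1\ge3\cdot2^{q-2}$ of them.

In every assigned multiset, a strict majority of the members, counted with multiplicity, are children of $v$. In particular it is a monomial, and by the claim it is standard. Each term has at most one parent, so no monomial is assigned to two vertices. Now (5) gives

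$$N\ge\sum_vc(q_v),$$

and the right side is the cost of $T$. □

### B.3 PROOF OF COROLLARY 5

*Proof.* Part (i) is immediate from Theorem 4.

*Part (iii).* We have $c(q)\ge2(q-1)$, and every tree with $r+1$ leaves satisfies $\sum_v(q_v-1)=r$. Hence $\nu_\sigma(r,D)\ge2r$ at every depth. A balanced binary tree attains this when $\epsilon=0$. A balanced full ternary tree attains it when $\epsilon=1$ and $r$ is even.

Let $\epsilon=1$ and let $r$ be odd. Some $q_v$ is even, and then $c(q_v)>2(q_v-1)$, so the cost is at least $2r+1$. Since $3^D\ge r+2$, there is a full ternary tree with $r+2$ leaves and height at most $D$. Deleting one leaf gives cost $2r+1$.

*Part (ii).* Let $x=(r+1)^{1/D}$ and $\nu=\nu_\sigma(r,D)$. Implied constants may depend on $D$. For large $x$, give every vertex at depth $i\in\{0,\dots,D-1\}$ exactly

$$q_i=\Big\lceil x+1+\Big(\tfrac{D-1}{2}-i\Big)\log_2x\Big\rceil$$

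children. The logarithmic terms sum to zero, so

$$\sum_i\ln(q_i/x)\ge D/x-O\big(x^{-2}\log^2x\big)>0.$$

The tree therefore has at least $x^D=r+1$ leaves. At depth $i$ it has $O(x^i)$ vertices, each of cost $O(2^xx^{(D-1)/2-i})$. Hence $\nu=O(x^{(D-1)/2}2^x)$.

For the converse, take an optimal tree and insert vertices with one child until all leaves have depth $D$. Let $n_i$ be the number of vertices at depth $i$, and let $a_i=n_{i+1}/n_i$. We have $2^q\le2c(q)+2$ and $n_i\le r+1\le\nu$. Convexity gives

$$n_i2^{a_i}\le\sum_{v\text{ at depth }i}2^{q_v}\le4\nu.$$

By the upper bound on $\nu$, each $a_i$ is $O(x)$. Their product is $x^D$, so each is also $\Omega(x)$, and $n_i=\Omega(x^i)$. The inequality of arithmetic and geometric means now gives

$$x\le\frac1D\sum_{i=0}^{D-1}a_i\le\log_2\nu-\frac{D-1}{2}\log_2x+O(1).$$

Thus $\nu=\Theta(x^{(D-1)/2}2^x)$. Since $0\le x-r^{1/D}\le1$, this proves (ii). □

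## C PROOFS FOR SECTION 5

### C.1 PROOF OF THEOREM 6

*Proof.* For (i), let $C$ be $r$-faithful. The response $F_C-F_{[n]}$ vanishes on $\mathcal Z_r$, and the network has fewer than $\nu$ neurons. Hence the response vanishes on $[0,1]^m$.

For (ii), take $h$ from Theorem 4 and let

$$f_j=1+2^{j-1}h\quad(j<n),\qquad f_n=k-\sum_{j<n}f_j.$$

Then $F_{[n]}=k$. If a proper subset $C$ contains $n$, then $F_{[n]}(0)-F_C(0)=n-|C|\ge1$. If $C\subseteq[n-1]$, then

$$F_C-F_{[n]}=|C|-k+\Big(\sum_{j\in C}2^{j-1}\Big)h.$$

When $|C|\ne k$, the error at $z=0$ is at least one. When $|C|=k$, the circuit is $r$-faithful. Thus $\mathsf{MinFaith}_r$ consists of the $k$-subsets of $[n-1]$. At $\mathbf 1_{[r+1]}$, their errors are the distinct positive integers $\sum_{j\in C}2^{j-1}$. This proves both remaining assertions. □

### C.2 PROOF OF COROLLARY 7

*Proof.* We may assume $r<m$. In a tree of cost at most $N$, every vertex has at most $\lfloor1+\log_2N\rfloor$ children. If its height is at most $D$, it has at most $\lfloor1+\log_2N\rfloor^D$ leaves. The first condition on $r$ therefore gives $N<\nu_\sigma(r,D)$, and Theorem 6(i) applies.

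For parametric masking, place the masked and unmasked networks side by side. The difference of their responses is a response of a network of size $2N$ and depth $D$, so the same argument applies with $2N$ in place of $N$.

For optimality, fix $0<\delta<1$ and let $r=\lfloor(1-\delta)(\log_2N)^D\rfloor$. Corollary 5(ii) gives $\nu_\sigma(r,D)\le N$ for large $N$. For $m>r$, Theorem 6(ii) then gives an $r$-faithful circuit that is not $(r+1)$-faithful. Additive masking is parametric, so this example covers both cases. □

## D PROOFS FOR SECTION 6

### D.1 PROOF OF PROPOSITION 8

*Proof.* For a continuous nonpolynomial $\sigma$, the functions $\sigma(as+b)$ span a dense subspace of $C[0,r+1]$ (Leshno et al., 1993). Their restrictions to $\{0,\dots,r+1\}$ therefore span $\mathbb R^{r+2}$. Extend the two functions $1$ and $s$ to a basis using $r$ of them. Some combination $\phi$ of this basis satisfies $\phi(0)=\dots=\phi(r)=0$ and $\phi(r+1)=1$. Take the response $\phi(z_1+\dots+z_m)$. □

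### D.2 PROOF OF PROPOSITION 9

*Proof.* We use Ben-Or's interpolation method (see Nisan & Wigderson, 1996). The identities

$$\sigma(t)+\sigma(-t)=2\log(1+e^t)-t,\qquad\sigma(t)-\sigma(-t)=t+2\sinh t$$

express softplus and $\sinh$ with two neurons each. Since $e\sinh(t+1)-\sinh t=\tfrac12(e^2-1)e^t$, four neurons express the exponential. For $s>0$, the function

$$P_s(z)=\prod_{i=1}^{r+1}(1+se^{z_i})=\exp\sum_{i=1}^{r+1}\log\big(1+e^{z_i+\log s}\big)$$

is therefore a response of size $2r+6$ and depth two. The product is a polynomial of degree $r+1$ in $s$, so $P_{-1}$ is a linear combination of $P_1,\dots,P_{r+2}$. Finally, $P_{-1}=\prod_i(1-e^{z_i})$ is nonzero and vanishes on $\mathcal Z_r$. □

### D.3 PROOF OF PROPOSITION 10

*Proof.* We use the following form of the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4). If $a,b$ are continuous subanalytic functions on a compact subanalytic set and $a^{-1}(0)\subseteq b^{-1}(0)$, then $|b|\le K|a|^\kappa$ for some $K,\kappa>0$.

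The response is jointly analytic in its parameters and $z$, and each $\mathcal Z_s$ is compact and semialgebraic. Hence $a=\|F\|_{\infty,\mathcal Z_r}$ and $b=\|F\|_{\infty,\mathcal Z_m}$ are continuous subanalytic functions on the closed parameter box. They have the same zeros, because the size is less than $\nu_\sigma(r,D)$. This proves the inequality.

For the last assertion, consider $\sigma\big(\lambda(z_1+\dots+z_{r+1}-r-\tfrac12)\big)$. Subtract $\lim_{t\to-\infty}\sigma(t)$ and rescale so that the value at $\mathbf 1_{[r+1]}$ is one. As $\lambda\to\infty$, the resulting response tends to zero uniformly on $\mathcal Z_r$. □
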